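# Can Data Have Negative Value? On the Limits of the Expected Diameter as a Measure of Data Quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raviv, Jain, and Bruck proposed to rate a dataset by its *expected diameter*, the mean disagreement between two random halfspaces that fit it. One would like to add a guarantee that a good dataset stays good when correctly labeled points are appended. We determine how much of this guarantee is true for each of the three versions of their measure. Under the uniform distribution on Boolean halfspaces, one example can raise the expected diameter from nearly 0 to nearly 1/2, its largest possible value. Under the volume distribution, one example can raise it from $o(1)$ to $1/4-o(1)$, and no number of examples can raise it from $o(1)$ beyond $1/4+o(1)$. For data in $\mathbb R^n$, an expected diameter of $\epsilon$ can grow to order $\min\{\epsilon^{1/3},n\epsilon\}$ and no further. The proofs use convex geometry, including the slicing theorem, and the enumeration of threshold functions.

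## I. Introduction

Datasets grow, and their quality is often assessed on a part of them, such as a pilot study or a sample offered by a seller. Such an assessment is useful only if it says something about the whole. In the noiseless setting this seems a modest requirement, since a correctly labeled point can only eliminate wrong hypotheses.

Raviv, Jain, and Bruck [1] measure quality by the expected disagreement between two random consistent halfspaces, where smaller is better. They give estimation algorithms for three versions of this quantity. However, eliminating hypotheses also shifts probability to the survivors, and these may disagree more than typical hypotheses did before. It is therefore natural to ask for the best bound on the expected diameter of a dataset in terms of that of a subset.

*Our Contribution.* We answer this question for all three versions. In each row of the table, the last entry is an upper bound for any number of added examples, and it is attained by adding one example to a dataset of size $O(n)$.

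| Version | Before | Worst case after |
|---|---|---|
| Boolean data, volume distribution (Theorem 1) | $o(1)$ | $1/4\pm o(1)$ |
| Boolean data, uniform distribution (Theorem 2) | $o(1)$ | $1/2-o(1)$ |
| Real data (Theorem 3) | at most $\epsilon$ | $\Theta(\min\{\epsilon^{1/3},n\epsilon\})$ |

Thus the version that [1] regards as most suitable, the uniform one, admits no dimension-free guarantee. The other two do, and both guarantees come from one inequality for nested version spaces (Section IV). The constructions also show that the linear dependence on the number of examples in the Boolean algorithms of [1] cannot be improved in the worst case (Corollary 1). Sections V–VII treat the three versions in turn, and three technical proofs are deferred to the appendices.

## II. Preliminaries

Throughout, $n\ge3$, and $c,C$ are positive absolute constants that may change from line to line. A dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^k$ has labels in $\{\pm1\}$ and points in $\mathbb R^n$. It is *Boolean* if its points lie in $\{\pm1\}^n$. All datasets are nonempty and strictly separable by a homogeneous halfspace. The *version space* $\mathcal V$ is the intersection of the unit ball with the cone
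$$K=\{w: y_i(w\cdot x_i)\ge0\text{ for all }i\}.$$
A *Boolean halfspace* is a function $\operatorname{sign}(w\cdot x)$ on the cube, where $w\cdot x\neq 0$ for all $x$ in the cube. The consistent ones form the set $\mathcal H(\mathcal D)$. We write $d(h_1,h_2)$ for the fraction of the cube on which $h_1\ne h_2$.

**Definition 1** ([1]). For Boolean data, $D_{uni}(\mathcal D)$ and $D_{vol}(\mathcal D)$ are the values of $\mathbb E\,d(h_1,h_2)$ for independent $h_1,h_2$. In the former, each $h_i$ is uniform in $\mathcal H(\mathcal D)$. In the latter, its weight vector is uniform in $\mathcal V$. For real data, $D_{ang}(\mathcal D)=\frac1\pi\mathbb E\,\angle(w_1,w_2)$, where $w_1,w_2$ are independent and uniform in $\mathcal V$.

All three lie in $[0,1/2]$. We always take $\mathcal D\subseteq\mathcal D'$, and primed symbols refer to $\mathcal D'$.

For $S\subseteq[n]$ let $w(S)=\sum_{i\in S}w_i$, and let $\theta=w([n])/2$. The cube point that equals $-1$ exactly on $S$ has inner product $2(\theta-w(S))$ with $w$. Hence **each inequality $w(S)<\theta$ or $w(S)>\theta$ is one labeled Boolean example**, and we describe Boolean datasets in this way.

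### A. Why Monotonicity?

The maximum disagreement between consistent hypotheses never increases with more data, so any subset certifies an upper bound on it. The expected diameter satisfies only the general bound $D(\mathcal D')\le D(\mathcal D)/p^2$, where $p$ is the probability that a random hypothesis for $\mathcal D$ also fits $\mathcal D'$. This is useless when the new data is informative, i.e., when $p$ is small. Our bounds do not depend on $p$. Our examples are worst-case ones, in which $p$ is necessarily small.

### B. Previous Work

Tosh and Dasgupta [2] use the expected diameter in active learning. They note that it need not drop after a good query, and work with a monotone potential that gives the bound $D/p^2$ above.

The closest geometric result is due to Bonnet, Gusakova, Thäle, and Zaporozhets [3]. They show that the mean distance in a Euclidean convex body is not monotone under inclusion, and their sharp inequalities limit its growth to a factor $O(n)$. The term $n\epsilon$ in Theorem 3 is the spherical analogue of this, and our construction there extends their thin cones and boxes. The dimension-free bound $\epsilon^{1/3}$ has no Euclidean counterpart, by scaling.

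Rademacher [4] shows that approximate monotonicity of the covariance determinant is equivalent to the slicing conjecture. Our use of slicing follows that connection, applied to projections of every dimension. For the uniform distribution we count halfspaces through intersection subspaces, following Zuev [5] and Kahn, Komlós, and Szemerédi [6]. See Xie [7] for the asymptotics of the total count. The different question of whether correct additions can harm a *learner* is studied in [8].

### C. Mathematical Background

*Log-Concave Measures (Sections III–V and VII).* Uniform measures on convex bodies are log-concave, as are products and linear images of log-concave measures. We use the following results.

- **(F1)** (Borell, see [9]) If $Z$ is log-concave and $q$ is a seminorm, then $(\mathbb E\,q(Z)^4)^{1/4}\le C\,\mathbb E\,q(Z)$.
- **(F2)** (Brascamp–Lieb [10]) A standard Gaussian conditioned on a convex set has covariance at most $I$.
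- **(F3)** (Rogers–Shephard [11]) Let $L\subset\mathbb R^n$ be a convex body and $P_F$ the orthogonal projection onto an $m$-dimensional subspace $F$. For every $x$,
$$\operatorname{Vol}(P_FL)\operatorname{Vol}(L\cap(x+F^\perp))\le\tbinom nm\operatorname{Vol}(L).$$
- **(F4)** (The slicing theorem of Klartag and Lehec [12], in the equivalent form for measures [9]) Every log-concave density $\varphi$ on $\mathbb R^m$ satisfies $\|\varphi\|_\infty^{1/m}(\det\operatorname{Cov}\varphi)^{1/(2m)}\le C$.

*Random Sign Vectors (Section VI).* Let $x,x_1,x_2,\ldots$ be independent and uniform on the cube.

- **(F5)** (Erdős [13]) If at least $s$ coordinates of $a$ have absolute value at least $t>0$, then $\Pr(|a\cdot x|<t)\le s^{-1/2}$.
- **(F6)** ([14, Thm. 4.4.5]) For every $\kappa$ there is $\Gamma\geq1$ such that the matrix with rows $x_1,\ldots,x_{n-1}$ has operator norm at most $\Gamma\sqrt n$ with probability at least $1-2^{-\kappa n}$.
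- **(F7)** ([6, Cor. 4(b)]) For an absolute constant $C_0\ge1$, with probability $1-o(1)$ the span of $x_1,\ldots,x_{n-C_0}$ contains no cube points other than the $\pm x_i$.
- **(F8)** (Nguyen–Vu [15, Thm. 1.4]) With probability $1-o(1)$, some unit vector $z$ orthogonal to $x_1,\ldots,x_{n-1}$ has $\|z\|_\infty<n^{-1/4}$.

## III. Basic Relations

For Boolean data, let $\langle h_1,h_2\rangle=\mathbb E_xh_1(x)h_2(x)$ and $H(x)=\mathbb E_hh(x)$. As observed in [1],
$$\mathbb E\,d(h_1,h_2)=\frac{1-\mathbb E\langle h_1,h_2\rangle}2=\frac{1-\mathbb E_xH(x)^2}2.\tag{1}$$

Let $w$ be uniform in $\mathcal V$, and write $w=\rho u$ with $\rho=\|w\|$. Then $\rho$ and $u$ are independent, and $\rho$ has density $n\rho^{n-1}$. Hence $\mathbb E(1-\rho)\le1/n$, $\mathbb E\rho^2\ge1/2$, and $\operatorname{Var}\rho\le n^{-2}$. The barycenter $b=\mathbb Ew$ is an interior point of $K$, so it is nonzero. Let $Q$ be the orthogonal projection onto $b^\perp$, and define
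$$\sigma^2=\mathbb E\|w-b\|^2,\qquad \tau^2=\mathbb E\|Qw\|^2 .$$

**Lemma 1.** $\operatorname{Cov}(w)\preceq\frac2nI$, and $c\tau\le D_{ang}(\mathcal D)\le\sigma$.

*Proof.* Independent real variables $R,Z$ satisfy
$$\operatorname{Var}(RZ)=\mathbb ER^2\operatorname{Var}Z+(\mathbb EZ)^2\operatorname{Var}R.\tag2$$
A standard Gaussian conditioned on $K$ has the form $Ru$, with $R$ independent of $u$ and $\mathbb ER^2=n$. So (F2) and (2) give $\operatorname{Cov}(u)\preceq I/n$. Applying (2) with $R=\rho$ gives the first claim, and also $\operatorname{tr}\operatorname{Cov}(u)\le2\sigma^2$.

An angle is at most $\pi/2$ times its chord, so $D_{ang}\le\frac12\mathbb E\|u_1-u_2\|\le\sigma$. Finally, $\mathbb EQu=0$, so (F1) and Jensen's inequality give
$$c\tau\le\mathbb E\|Qw\|\le\mathbb E\|Qu\|\le\mathbb E\|Qu_1-Qu_2\|\le\pi D_{ang}.\qquad\blacksquare$$

## IV. Nested Version Spaces

A version space with small $\tau$ may still contain distant points. We show that it cannot be wide in many directions at once. Every subset inherits this property.

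**Lemma 2.** Every $m$-dimensional subspace $F\subseteq b^\perp$ satisfies $\operatorname{Vol}(P_F\mathcal V)^{1/m}\le Cn\tau\, m^{-3/2}$.

*Proof.* Let $\varphi$ be the density of $P_Fw$. By Markov's inequality, at least half of its mass lies in the ball of radius $\sqrt2\tau$, whose volume is at most $(C\tau/\sqrt m)^m$. Hence $\|\varphi\|_\infty^{-1/m}\le C\tau/\sqrt m$. By (F3),
$$\operatorname{Vol}(P_F\mathcal V)\,\|\varphi\|_\infty\le\tbinom nm\le(en/m)^m.\qquad\blacksquare$$

**Lemma 3** (*The Cube Root Lemma*). If $\mathcal D\subseteq\mathcal D'$, then $\sigma'^2\le C(\tau^{2/3}+1/n)$.

*Proof.* Let $w'$ be uniform in $\mathcal V'\subseteq\mathcal V$. Let $\lambda_1\ge\cdots\ge\lambda_{n-1}$ be the eigenvalues of $\operatorname{Cov}(Qw')$ on $b^\perp$, where $b$ and $Q$ belong to $\mathcal D$. Let $F$ be spanned by the first $m$ eigenvectors.

The density $\varphi'$ of $P_Fw'$ is log-concave and supported in $P_F\mathcal V$, so $\|\varphi'\|_\infty\ge1/\operatorname{Vol}(P_F\mathcal V)$. By (F4) and Lemma 2,
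$$\lambda_m\le(\lambda_1\cdots\lambda_m)^{1/m}\le C\operatorname{Vol}(P_F\mathcal V)^{2/m}\le\frac{Cn^2\tau^2}{m^3}.$$
By Lemma 1, $w'$ also has variance at most $2/n$ in every direction. Use this bound for the direction of $b$ and for $m\le m_0=\lceil n\tau^{2/3}\rceil$. Then
$$\sigma'^2\le\frac{2(m_0+1)}n+\sum_{m>m_0}\frac{Cn^2\tau^2}{m^3}\le C\Big(\tau^{2/3}+\frac1n\Big).\qquad\blacksquare$$

## V. Tight Bounds for the Volume Distribution

Boolean distance is not comparable to angle, so two further steps are needed to apply Lemma 3.

**Lemma 4.** Every Boolean dataset satisfies $\tau^2\le C/\ln(1/D_{vol})+Cn^{-1/4}$, where $1/\ln(1/0)=0$.

*Proof.* Take independent copies $w_1,w_2$ of $w$, and let $\Delta=u_1-u_2$. Since $\mathbb E\|Q(w_1-w_2)\|^2=2\tau^2$, (F1) and the Paley–Zygmund inequality give $\Pr(\|w_1-w_2\|\ge\tau)\ge c$.

By Lemma 1 and (F1), each coordinate of $w_1-w_2$ has fourth moment at most $C/n^2$. Hence $\mathbb E\|w_1-w_2\|_\infty\le Cn^{-1/4}$. Also, $\mathbb E\|\Delta-(w_1-w_2)\|\le2/n$. By Markov's inequality, with probability at least $c$ we have
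$$\|\Delta\|\ge\tau-C/n\quad\text{and}\quad\|\Delta\|_\infty\le Cn^{-1/4}.$$

We may assume that $\tau^2n^{1/4}$ exceeds a large constant. On the above event, $z=6\Delta/\|\Delta\|^2$ then satisfies
$$\|z\|_\infty\le1,\qquad\|z\|^2\le144/\tau^2,\qquad u_1\cdot z=3,\qquad u_2\cdot z=-3.$$
Let $\nu$ be the product distribution on the cube with mean $z$. Under $\nu$, each $u_i\cdot x$ has variance at most 1. By Chebyshev's inequality, the two halfspaces disagree with $\nu$-probability at least $7/9$.

The density of $\nu$ relative to the uniform distribution has second moment $\prod_i(1+z_i^2)\le e^{\|z\|^2}$. By Cauchy–Schwarz, $d(h_1,h_2)\ge(7/9)^2e^{-144/\tau^2}$. Therefore $D_{vol}\ge ce^{-144/\tau^2}$, and the claim follows since $\tau\le1$. ∎

**Lemma 5.** Every Boolean dataset satisfies $D_{vol}\le\frac14+288\sigma^2$.

*Proof.* We may assume $\sigma^2\le1/4$, so that $\|b\|^2=\mathbb E\rho^2-\sigma^2\ge1/4$. Let $e=b/\|b\|$. We claim that $\Pr_x(|e\cdot x|<1/6)\le1/2$. If some $|e_i|\ge1/6$, this follows by pairing points that differ only in coordinate $i$. Otherwise, the Berry–Esseen inequality bounds the probability by $\frac1{3\sqrt{2\pi}}+2\|e\|_\infty<\frac12$.

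At these points, as at any point, two independent hypotheses disagree with probability at most $1/2$. At every other point $|b\cdot x|\ge1/12$, and Chebyshev's inequality bounds the disagreement probability by $288\operatorname{Var}(w\cdot x)$. The average of $\operatorname{Var}(w\cdot x)$ over the cube is $\sigma^2$. ∎

For the matching example, partition $[n]=A\cup J\cup P$ with $|A|=a\in\{2,3\}$ and $|J|=f$. Let $\mathcal E_a$ be the dataset
$$\theta>0,\qquad w(J)>\theta,\qquad w_j>\theta\quad(j\in P).$$
Moving one coordinate from $A$ to $P$ turns $\mathcal E_3$ into $\mathcal E_2$ and adds exactly one example. That example is a neighbor of the all-ones point with the opposite label. The two form a boundary pair, the building block of the "good" datasets in the experiments of [1].

In both datasets, a typical weight vector is dominated by nearly equal weights on $A$. Three equal weights never cancel, whereas two cancel on half of the cube. Appendix A makes this precise.

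**Lemma 6.** For $n\ge12$ and $1\le f\le n/2$, we have $D_{vol}(\mathcal E_3)\le Ce^{-cn/f}$ and $D_{vol}(\mathcal E_2)\ge\frac14-C/f$.

Apply Lemma 4 to $\mathcal D$, then Lemma 3, and then Lemma 5 to $\mathcal D'$. Together with Lemma 6 for $f=\lceil\sqrt n\rceil$, this gives the following.

**Theorem 1.** (a) All Boolean datasets $\mathcal D\subseteq\mathcal D'$ satisfy
$$D_{vol}(\mathcal D')\le\frac14+C\Big(\ln\frac1{D_{vol}(\mathcal D)}\Big)^{-1/3}+Cn^{-1/12}.$$
(b) For every $n\ge12$ there are Boolean datasets $\mathcal D\subset\mathcal D'$ with $|\mathcal D'|=|\mathcal D|+1<n$ such that
$$D_{vol}(\mathcal D)\le Ce^{-c\sqrt n}\qquad\text{and}\qquad D_{vol}(\mathcal D')\ge\frac14-\frac C{\sqrt n}.$$

## VI. Complete Failure for the Uniform Distribution

In this section we show that the barrier at $1/4$ disappears when all consistent halfspaces are equally likely. The argument rests on the scarcity of halfspaces with many large weights. Let $\Lambda_n=2^{n^2}/n!$.

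The closed cell $\{w:h(x)(w\cdot x)\ge0\text{ for all }x\}$ of a Boolean halfspace $h$ is a pointed polyhedral cone. Fix a nonzero vector $w^h$ on one of its extreme rays. Then $h(x)=\operatorname{sign}(w^h\cdot x)$ whenever $w^h\cdot x\ne0$. Call coordinate $i$ *$\eta$-heavy* for $h$ if $|w^h_i|\ge\eta\|w^h\|_1$.

**Lemma 7.** For every $\kappa>0$ there is a positive integer $s_0(\kappa)$ with the following property. For every fixed $\eta\in(0,1)$ and all large $n$, at most $2^{-\kappa n}\Lambda_n$ halfspaces have more than $s_0(\kappa)$ coordinates that are $\eta$-heavy.

It is important that $s_0$ does not depend on $\eta$.

We now define the datasets. Fix $r\ge2$, a multiple $s$ of $2r$, and $M\ge2s$. Partition $[n]=T\cup V\cup U$, where $T=\{1,\ldots,r+1\}$ and $|V|=M$. Split $U$ into groups $U_1,\ldots,U_s$ whose sizes differ by at most one. For $q$ dividing $s$, let $\mathcal P_q$ be the partition of $U$ into $q$ blocks of $s/q$ consecutive groups. Set
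$$q_1=2,\qquad q_i=2r\ \ (i\in T\setminus\{1\}),\qquad q_i=s\ \ (i\in V).$$
The dataset $\mathcal U$ consists of the examples
$$\theta>0,\qquad w_j>\theta\ \ (j\in U),\qquad w_i<\theta\ \ (i\in T\cup V),\tag3$$
$$w_i+w(B)>\theta\qquad(i\in T\cup V,\ B\in\mathcal P_{q_i}).\tag4$$
The dataset $\mathcal U'$ has the one additional example $w(T)>\theta$.

The idea is that the positive weight on $U$ must be balanced by negative weight on $T\cup V$, of which coordinate $i$ can carry at most a $1/q_i$ share. Using $T$ takes few large weights, so most hypotheses do so, and these are all close to $-x_1$. The additional example disables $T$. The weight then moves to a small random subset of $V$, and two such subsets are usually disjoint.

**Lemma 8.** There are $\kappa_1=\kappa_1(r)$ and $\kappa_2=\kappa_2(r,s)$ such that, for fixed $r,s,M$ and all large $n$,
$$|\mathcal H(\mathcal U)|\ge2^{-\kappa_1n}\Lambda_n\qquad\text{and}\qquad|\mathcal H(\mathcal U')|\ge2^{-\kappa_2n}\Lambda_n.$$

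Lemmas 7 and 8 are proved in Appendix B.

**Theorem 2.** For every $\epsilon>0$ and all large $n$, there are Boolean datasets $\mathcal D\subset\mathcal D'$ with $|\mathcal D'|=|\mathcal D|+1=n+O_\epsilon(1)$ such that
$$D_{uni}(\mathcal D)\le\epsilon\qquad\text{and}\qquad D_{uni}(\mathcal D')\ge\tfrac12-\epsilon.$$

*Proof.* Given $r$, choose in this order
$$s_1=s_0(\kappa_1+1),\quad s=8rs_1,\quad s_2=s_0(\kappa_2+1),\quad M=2ss_2^2,\quad\eta=\frac1{81sM^2},$$
and let $n\to\infty$. By Lemmas 7 and 8, all but a $2^{-n}$ fraction of $\mathcal H(\mathcal U)$ have at most $s_1$ heavy coordinates. Likewise, all but a $2^{-n}$ fraction of $\mathcal H(\mathcal U')$ have at most $s_2$. Call these hypotheses *typical* for the respective dataset.

For $h\in\mathcal H(\mathcal U)$, the vector $w=w^h$ satisfies (3) and (4) with weak inequalities. Averaging (4) over $B$ gives
$$0\le\theta\le w(U)/|U|,\qquad -w(U)/q_i\le w_i\le\theta\quad(i\in T\cup V).$$
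Since $w\neq0$, we have $w(U)>0$, and we scale so that $w(U)=1$. Then $\theta=o(1)$, $w(T)+w(V)=-1+o(1)$, and $\|w\|_1\le3$. Coordinates that are not heavy have $|w_i|<3\eta$.

*Before the addition.* Let $h$ be typical for $\mathcal U$. Then
$$-w(V)\le s_1/s+3\eta M\le\frac1{4r},$$
so $-w(T)\ge1-\frac1{2r}$. Each of $-w_1$ and $-w(T\setminus\{1\})$ is at most $\frac12$, so each is at least $\frac12-\frac1{2r}$. In particular $-w_1\ge\frac14$, and some $i\in T\setminus\{1\}$ has $-w_i\ge\frac1{2r}(1-\frac1r)$.

By (4), all $2r$ blocks of $\mathcal P_{2r}$ have weight at least $\frac1{2r}(1-\frac1r)$. Their weights sum to 1, so each is at most $2/r$. Thus $|w_j|\le2/r$ for all $j\ne1$, and $\sum_{j\ne1}w_j^2\le6/r$. By Chebyshev's inequality, $h$ is within distance $96/r$ of the function $-x_1$. Hence $D_{uni}(\mathcal U)\le192/r+o(1)$.

*After the addition.* Let $h$ be typical for $\mathcal U'$. The conditions $w(T)\ge\theta$ and $w_i\le\theta$ force $|w_i|\le r\theta=o(1)$ on $T$. So no coordinate of $T$ is heavy, and $-w(V)=1-o(1)$.

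Coordinates of $V$ with $-w_i<\frac1{3M}$ contribute at most $1/3$ to $-w(V)$, and each other coordinate contributes at most $1/s$. Hence at least $s/2$ coordinates satisfy $|w_i|\ge\frac1{3M}$, and all of them are heavy.

Let $a$ be the restriction of $w$ to its heavy coordinates, and let $g_h(x)=\operatorname{sign}(a\cdot x)$ with $\operatorname{sign}0=0$. Since $\|w-a\|^2\le9\eta$, (F5) and Chebyshev's inequality give
$$\Pr_x(h\ne g_h)\le\Pr\Big(|a\cdot x|<\tfrac1{3M}\Big)+\Pr\Big(|(w-a)\cdot x|\ge\tfrac1{3M}\Big)\le\sqrt{\tfrac2s}+\tfrac1s\le\tfrac3{\sqrt s}.$$
The function $g_h$ has mean zero and depends on at most $s_2$ coordinates, all in $V\cup U$.

Let $\pi$ permute each of $V,U_1,\ldots,U_s$ uniformly at random. It preserves $\mathcal H(\mathcal U')$, so $\mathbb E\langle h_1,h_2\rangle=\mathbb E\langle h_1,h_2\circ\pi\rangle$. For typical $h_1,h_2$, the functions $g_{h_1}$ and $g_{h_2}\circ\pi$ depend on disjoint coordinates except with probability at most $s_2^2/M$. In that case they are orthogonal. Therefore
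$$\mathbb E\langle h_1,h_2\rangle\le\frac{12}{\sqrt s}+\frac1{2s}+o(1).$$
By (1), $D_{uni}(\mathcal U')\ge\frac12-7/\sqrt s$ for large $n$. Taking $r$ large completes the proof. ∎

**Corollary 1.** Fix $\epsilon<1/4$, let $n$ be large, and let $2n\le k\le2^{n/3}$. Any randomized algorithm that estimates $D_{uni}$ within $\epsilon$, with probability $2/3$ on every $k$-point dataset, must read $\Omega(k)$ examples. The same holds for $D_{vol}$ when $\epsilon<1/8$.

*Proof.* Pad $\mathcal U$ to size $k$ with examples $w(S)>\theta$, where $S\subseteq U$ and $|S|\ge2$. These are implied by (3). Replacing any one of them by $w(T)>\theta$ yields the cone of $\mathcal U'$, which changes $D_{uni}$ by more than $2\epsilon$ if $r$ is large. The algorithm must therefore detect one marked item among $\Omega(k)$ positions, which takes $\Omega(k)$ queries. For $D_{vol}$, pad $\mathcal E_3$ in the same way using subsets of $P$. ∎

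The constant answer $1/4$ has error at most $1/4$. So, for $D_{uni}$, reading $o(k)$ examples has no asymptotic worst-case advantage over reading none.

## VII. The Cube Root Law for Real Data

For real data the answer can be determined up to a constant factor, for every dimension and every initial value.

**Theorem 3.** (a) If $\mathcal D\subseteq\mathcal D'$ and $D_{ang}(\mathcal D)\le\epsilon$, then
$$D_{ang}(\mathcal D')\le C\min\{\epsilon^{1/3},n\epsilon\}.$$
(b) For all $n\ge3$ and $0<\epsilon\le\frac12$, there are $\mathcal D\subset\mathcal D'$ with $|\mathcal D'|=|\mathcal D|+1\le2n$ such that
$$D_{ang}(\mathcal D)\le\epsilon\qquad\text{and}\qquad D_{ang}(\mathcal D')\ge\tfrac1{40}\min\{\epsilon^{1/3},n\epsilon\}.$$

*Proof.* (a) By Lemma 1, $\tau\le C\epsilon$. If $\epsilon\ge n^{-3/2}$, the minimum is $\epsilon^{1/3}$, and Lemmas 1 and 3 give $D_{ang}(\mathcal D')\le\sigma'\le C\epsilon^{1/3}$.

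Otherwise the minimum is $n\epsilon$. Since $0\in\mathcal V$, Lemma 2 with $m=1$ shows that every unit vector $u\in K$ has $\|Qu\|\le Cn\epsilon$. We may assume that this bound is less than 1. The unit vectors of $K$ form a connected set that contains $b/\|b\|$, and none of them is orthogonal to $b$. Hence they all lie within angle $\arcsin(Cn\epsilon)$ of $b$, which gives the claim.

(b) Fix $1\le m\le n-2$, $0<a\le n^{-1/2}$, and a small $\delta>0$. Write $w=(t,p,q)\in\mathbb R\times\mathbb R^m\times\mathbb R^\ell$, where $\ell=n-1-m$. Let $\mathcal D$ consist of the $\ell+2m$ constraints
$$q_j\ge0,\qquad\pm p_i\le a\Big(t-\delta^{-1}\sum_jq_j\Big),$$
and let $\mathcal D'$ add the constraint $\sum_jq_j\le\delta^2t$.

Put $v=p/(at)\in[-1,1]^m$. In the coordinates $(p,q)/t$, spherical measure has density proportional to $(1+\|(p,q)/t\|^2)^{-n/2}$. Integrate over the simplex in which $q/t$ ranges, and let $\delta\to0$. The direction of $w$ converges in law to
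$$(1,av,0)\big/\sqrt{1+a^2\|v\|^2}.$$
With $\psi(v)=(1+a^2\|v\|^2)^{-n/2}$, the limiting density of $v$ is proportional to $(1-\|v\|_\infty)^\ell\psi(v)$ for $\mathcal D$, and to $\psi(v)$ for $\mathcal D'$.

For $\mathcal D$, condition on the ray containing $v$. Then $\|v\|_\infty$ has the $\mathrm{Beta}(m,\ell+1)$ density reweighted by a decreasing function, so its mean is at most $m/n$. The angle to the first axis is at most $a\sqrt m\|v\|_\infty$. The limiting expected diameter is therefore at most $\frac2\pi am^{3/2}/n$.

For $\mathcal D'$, the density of $v_i$ given the other coordinates varies by a factor of at most $(1+a^2)^{n/2}<2$. Hence $\mathbb E|v_i|\ge1/4$ and $\mathbb E\|v\|\ge\sqrt m/4$. The middle block of the direction has mean zero, and its norm is at least $a\|v\|/\sqrt2$. By Jensen's inequality, the limiting expected diameter is at least $a\sqrt m/(4\sqrt2\pi)$.

Thus, for small enough $\delta$,
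$$D_{ang}(\mathcal D)\le\frac{am^{3/2}}n\qquad\text{and}\qquad D_{ang}(\mathcal D')\ge\frac{a\sqrt m}{20}.$$
If $\epsilon\le n^{-3/2}$, take $m=1$ and $a=n\epsilon$. Otherwise, take $a=n^{-1/2}$ and $m=\lceil n\epsilon^{2/3}/4\rceil\le n\epsilon^{2/3}$. ∎

## References

[1] N. Raviv, S. Jain, and J. Bruck, "What is the value of data? On mathematical methods for data quality estimation," arXiv:2001.03464, 2020.

[2] C. Tosh and S. Dasgupta, "Diameter-based active learning," ICML, 2017.

[3] G. Bonnet, A. Gusakova, C. Thäle, and D. Zaporozhets, "Sharp inequalities for the mean distance of random points in convex bodies," *Adv. Math.*, 2021.

[4] L. Rademacher, "On the monotonicity of the expected volume of a random simplex," *Mathematika*, 2012.

[5] Yu. A. Zuev, "Asymptotics of the logarithm of the number of threshold functions of the algebra of logic," *Soviet Math. Dokl.*, 1989.

[6] J. Kahn, J. Komlós, and E. Szemerédi, "On the probability that a random ±1-matrix is singular," *J. Amer. Math. Soc.*, 1995.

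[7] X. Xie, "Boolean threshold functions, neuron capacity, and memory retrieval," arXiv:2609.29756, 2026.

[8] K. G. Larsen, C. Pabbaraju, and A. Shetty, "Learning with monotone adversarial corruptions," arXiv:2601.02193, 2026.

[9] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*, AMS, 2014.

[10] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, 1976.

[11] C. A. Rogers and G. C. Shephard, "Convex bodies associated with a given convex body," *J. London Math. Soc.*, 1958.

[12] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.*, 2025.

[13] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, 1945.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

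[15] H. H. Nguyen and V. H. Vu, "Normal vector of a random hyperplane," *Int. Math. Res. Not.*, 2018.

## Appendix A: Proof of Lemma 6

We may sample the weight vector as a standard Gaussian conditioned on $K$. Let $N=|P|\ge n/4$. The data points lie in the $(N+2)$-dimensional space $L$ of vectors that are constant on $A$ and constant on $J$. The weight vector is therefore $Y+g$, where $Y$ is a standard Gaussian on $L$ conditioned on $K$, and $g$ is an independent standard Gaussian on $L^\perp$. For a cube point $x$,
$$\omega_x^2:=\operatorname{Var}(g\cdot x)=a-\frac{x(A)^2}a+f-\frac{x(J)^2}f.$$

*The law of $Y$.* On $L$, use the coordinates
$$\xi_j=Y_j-\theta\ \ (j\in P),\qquad\xi_J=Y(J)-\theta,\qquad\xi_*=(N-1)\theta.$$
In these coordinates $K\cap L$ is the nonnegative orthant, and their sum is $\Sigma=-Y(A)$. Let $\zeta=\xi/\Sigma$, a point of the standard simplex. Then
$$Y=\Sigma\,(v-\mathbf 1_A/a),$$
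where $v$ vanishes on $A$, is constant on $J$, and satisfies
$$v_j=\zeta_j+\frac{\zeta_*}{N-1}\ \ (j\in P),\qquad v(J)=\zeta_J+\frac{\zeta_*}{N-1}.$$
In particular $\|v\|\le\|v\|_1\le2$.

The density of $(\Sigma,\zeta)$ is proportional to $\Sigma^{N+1}\exp(-\Sigma^2(1/a+\|v\|^2)/2)$. Hence $R=\|Y\|$ has the $\chi_{N+2}$ law and is independent of $\zeta$, and $R/3\le\Sigma\le\sqrt3R$. Relative to the uniform law on the simplex, the density of $\zeta$ is proportional to
$$(1+a\|v\|^2)^{-(N+2)/2}\le1.$$
Under the uniform law, each coordinate of $\zeta$ has second moment at most $2/N^2$, so $\mathbb E\|v\|^2\le C/N$. By Jensen's inequality, the displayed function has mean at least $c$. Thus the law of $\zeta$ is at most $C$ times the uniform law, and
$$\mathbb E\,\Sigma^2\|v\|^2\le3\,\mathbb ER^2\;\mathbb E\|v\|^2\le C.\tag5$$

*The case $a=3$.* A uniform point of the simplex has the form $\varepsilon/\sum_i\varepsilon_i$, with independent standard exponentials $\varepsilon_i$. For such a point,
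$$|v\cdot x|\le\frac{\big|\sum_{j\in P}x_j\varepsilon_j\big|+\varepsilon_J+2\varepsilon_*}{\sum_i\varepsilon_i}.$$
For uniform $x$, Bernstein's inequality applied to the numerator and denominator gives $\Pr(|v\cdot x|\ge1/6)\le Ce^{-cN}$. The same bound, with a larger $C$, holds for the true law of $\zeta$.

Also, $\Sigma\ge\sqrt N/6$ except with probability $Ce^{-cN}$, and $\omega_x^2\le f+3$. So $\Pr(|g\cdot x|\ge\Sigma/6)\le Ce^{-cN/f}$. Outside these two events the hypothesis equals $-\operatorname{sign}x(A)$, because $|x(A)|\ge1$. The triangle inequality gives $D_{vol}(\mathcal E_3)\le Ce^{-cn/f}$.

*The case $a=2$.* Half of the cube has $x(A)=0$. At such a point, averaging over $g$ first gives $|H(x)|\le\mathbb E|\Sigma\,v\cdot x|/\omega_x$. By Markov's inequality, $\omega_x^2\ge f/2$ outside a $2/f$ fraction of the cube. Using (5),
$$\mathbb E_xH(x)^2\le\frac12+\frac2f+\frac2f\,\mathbb E\,\Sigma^2\|v\|^2\le\frac12+\frac Cf.$$
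The claim follows from (1). ∎

## Appendix B: Counting Lemmas

*Proof (of Lemma 7).* Take $s_0=\lceil2^{4\kappa+8}\rceil$. Let $\mathcal W$ be the set of vectors of $\ell_1$-norm one that have more than $s_0$ coordinates of absolute value at least $\eta$.

Consider a halfspace $h$ with $w^h/\|w^h\|_1\in\mathcal W$. Each $j$-dimensional face of its cell lies in at least $n-j$ faces of dimension $j+1$. So there are at least $(n-1)!$ chains of faces $G_1\subset\cdots\subset G_n$ from the ray of $w^h$ to the whole cell. For each chain, choose cube points $x_1,\ldots,x_{n-1}$ with $h(x_j)=1$ and $G_j=G_{j+1}\cap x_j^\perp$. Then $\operatorname{span}G_j=\{x_j,\ldots,x_{n-1}\}^\perp$.

This tuple leaves two choices for the ray $G_1$, and each choice determines the chain, hence $h$. Indeed, move slightly from a relative interior point of $G_j$, within $\operatorname{span}G_{j+1}$, to the positive side of $x_j$. This reaches the relative interior of $G_{j+1}$, and a face of a hyperplane arrangement is determined by any of its relative interior points.

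Let $X$ be a random $(n-1)\times n$ sign matrix, and let $p$ be the probability that $Xw=0$ for some $w\in\mathcal W$. The number of halfspaces in question is at most
$$\frac{2\cdot2^{n(n-1)}}{(n-1)!}\,p\le\Lambda_n\,p.$$

To bound $p$, take $\Gamma$ from (F6) for $\kappa+1$, and let $\xi=\eta^2/(16\Gamma^2)$. Round each coordinate of $w\in\mathcal W$ toward zero to a multiple of $\xi$, obtaining a vector $a$. There are at most $(2n+1)^{1/\xi}$ possible vectors $a$, and each has more than $s_0$ coordinates of absolute value at least $\eta/2$. Moreover,
$$\|w-a\|^2\le\|w-a\|_\infty\|w-a\|_1\le\xi.$$
If $Xw=0$ and $\|X\|\le\Gamma\sqrt n$, then $\|Xa\|^2\le n\eta^2/16$. Hence at least $n/2$ rows $x$ satisfy $|a\cdot x|<\eta/2$. By (F5) and a union bound, for large $n$,
$$p\le2^{-(\kappa+1)n}+(2n+1)^{1/\xi}\,2^n s_0^{-n/4}\le2^{-\kappa n}.\qquad\blacksquare$$

For Lemma 8 we need many halfspaces with evenly spread weights.

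**Lemma 9.** Fix $s$ and $M$. Partition $[n]$ into a set $V_0$ of size at most $M$ and groups $U_1,\ldots,U_s$ whose sizes differ by at most one, with union $U$. Let $\Omega$ be the open convex cone of vectors $z$ that are positive on $U$, negative on $V_0$, and satisfy
$$-z(V_0)<\frac{z(U)}{2s},\qquad z(U_g)>\Big(1-\frac1{2s}\Big)\frac{z(U)}s\quad\text{for all }g.$$
For large $n$, at least $2^{-Cn}\Lambda_n$ halfspaces have a weight vector in $\Omega$, where $C$ is absolute.

*Proof.* In a hyperplane arrangement, the number of regions that meet an open convex set is at least the number of intersection subspaces that meet it. This follows by induction on the hyperplanes. A new hyperplane adds one region for each region of the arrangement induced on it, and each new subspace belongs to that induced arrangement. We therefore count subspaces.

Let $\ell=n-C_0$. Call a tuple of cube points $(x_1,\ldots,x_\ell)$, with orthogonal complement $L$, *good* if:

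1. its span contains no cube points except the $\pm x_i$;
2. no two of the $\pm x_i$ differ in exactly one coordinate;
3. $L$ contains a vector $z$ with $\|z\|_\infty<n^{-1/4}\|z\|_1$.

By (F7), (F8), and a union bound for the second condition, a $1-o(1)$ fraction of tuples are good. Goodness is invariant under signed permutations of the coordinates.

The span of a good tuple contains no standard basis vector, since otherwise it would contain a neighbor of $x_1$. So we may perturb $z$ within $L$ to have no zero coordinate, and normalize it so that $\|z\|_1=1$.

Apply a random signed permutation to $z$. It has the signs required by $\Omega$ with probability $2^{-n}$, independently of the underlying permutation. The absolute weight of each group has mean $1/s+o(1)$ and variance at most $\|z\|^2\le n^{-1/4}$. The absolute weight of $V_0$ is at most $Mn^{-1/4}$. Hence the image lies in $\Omega$ with probability $(1-o(1))2^{-n}$.

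By averaging, at least $2^{n\ell-n-1}$ good tuples have $L\cap\Omega\neq\emptyset$. By the first condition, each $L$ arises from at most $(2\ell)^\ell\le(2e)^nn!$ good tuples. Dividing proves the lemma. ∎

*Proof (of Lemma 8).* Reserve $T$ and a few coordinates of $V$, and let $V_0$ be the rest of $V$. Apply Lemma 9 on $U\cup V_0$. For each resulting halfspace choose a weight vector $z\in\Omega$ with $z(U)=1$. We extend $z$ to the reserved coordinates so that $\theta$ takes a sufficiently small positive value.

*For $\mathcal U$*, reserve two coordinates of $V$. Set $w_i=-(1-1/s)/q_i$ on $T$, so that $w(T)=-(1-1/s)$. Give both reserved coordinates of $V$ the weight $-\beta$, where
$$2\beta=1/s+z(V_0)-2\theta\in(0,1/s).$$
Then $w([n])=2\theta$, as required, and (3) holds. Every $B\in\mathcal P_q$ has $z(B)>(1-\frac1{2s})/q$, and all weights on $V$ have absolute value below $\frac1{2s}$. So (4) holds as well.

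Fix the first input to $-1$, the other inputs in $T$ to $+1$, and the two reserved inputs in $V$ to opposite values. The reserved weights cancel, and the restricted function is $\operatorname{sign}(z\cdot x)$.

*For $\mathcal U'$*, reserve $2s$ coordinates of $V$. Set $w_i=2\theta/3$ on $T$, so that $w(T)>\theta$. Give the reserved coordinates of $V$ the weight $-\beta$, where
$$2s\beta=1+z(V_0)+w(T)-2\theta.$$
Then $w([n])=2\theta$ and $0<\beta\le\frac1{2s}+O(\theta)$, so (3) and (4) hold. Fix half of the reserved inputs in $V$ to each sign, and fix the inputs in $T$ to $+1$. For small $\theta$, the restricted function is again $\operatorname{sign}(z\cdot x)$.

In both cases, a small perturbation of $w$ removes any ties on the cube while preserving the strict constraints and the restricted function. Distinct halfspaces from Lemma 9 thus give distinct consistent halfspaces. If $j$ coordinates are reserved, we obtain at least
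$$2^{-Cn}\Lambda_{n-j}\ge2^{-(C+2j)n}\Lambda_n$$
of them. Here $j=r+3$ for $\mathcal U$, and $j=r+1+2s$ for $\mathcal U'$. ∎
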